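# How Much Interference Does Deep CCA Need? A Sample Complexity Threshold for Post-Nonlinear Multimodal Learning of One Shared Component

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep canonical correlation analysis (DeepCCA) is designed to suppress modality-specific interference. Under the post-nonlinear model, however, the finite-sample analysis of Lyu and Fu uses that interference to remove the unknown distortions. Their guarantee is empty unless the sample size satisfies $N\gtrsim\rho^{-16}$, where $\rho$ is the interference-to-signal amplitude ratio. This paper determines how much of this requirement is real. We consider noiseless data and latent densities on a cube that are bounded above and, outside a thin margin, below. Error is measured in $L^1$ away from the boundary. Under their rank conditions, and for bounded encoders and distortions of smoothness $r$, we show that a cost of $\nu$ implies an error of $O(\rho^{-2}(\sqrt\nu+(\log N/N)^r))$. The main result is a matching lower bound for all estimators. For one shared component, generic square mixing matrices, and $\rho=N^{-b}$ with $0<b<3/4$, the minimax error is $\min\{1,\rho^{-2}N^{-r}\}N^{o(1)}$. For $r=1$, the sample complexity in this setting is therefore $\rho^{-2+o(1)}$, essentially the signal-to-interference power ratio. With two or more shared components and generic mixing, consistent recovery is possible at every $\rho\le1$.**

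***Index Terms*—Unsupervised multimodal analysis, post-nonlinear mixture model, weak interference, minimax lower bound, sample complexity**

## I. Introduction

Canonical correlation analysis (CCA) extracts what two views of the data have in common and discards what is private to each. In a noiseless linear mixture, the number of samples that it needs does not depend on the strength of the private components [3].

Lyu and Fu [2] extended the identifiability of the shared components to *post-nonlinear mixtures* (PNMs), in which every channel passes through an unknown invertible distortion. In [1], they gave a finite-sample guarantee for their DeepCCA criterion. Its central step is numerical differentiation along the private components. The step size cannot exceed the range of those components, so the guarantee disappears when the interference is weak.

This could be an artifact of the proof, a defect of the criterion, or a limit on every method. We show that, for one shared component, a polynomial price is unavoidable, and we find its exponent.

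**Contributions.** Let $\rho\le1$ be the amplitude of the private components relative to the shared ones. Under the bounded-density assumptions of Sec. III, we prove the following.

- For bounded encoders, the error of DeepCCA is at most $\rho^{-2}$ times the sum of the root cost and a one-dimensional interpolation error. With four bounded derivatives and zero cost, $N\gg\rho^{-1/2}\log(1/\rho)$ samples suffice.
- For one shared component, generic square mixing, and a polynomial range of $\rho$, no estimator improves on this rate by a power of $N$. When only one derivative of the distortions is controlled, the threshold is $N=\rho^{-2+o(1)}$.
- With two or more shared components and generic mixing, there is no such threshold. The factor $\rho^{-2}$ nevertheless remains in the cost-to-error inequality of DeepCCA when there are enough channels.

## II. Background

### A. Generative Model and DeepCCA

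The two views are
$$x^{(q)}=g^{(q)}\left(A^{(q)}\begin{bmatrix}s\\ \rho\,c^{(q)}\end{bmatrix}\right)\in\mathbb R^{M_q},\qquad q=1,2, \tag{1}$$
where $s\in\mathbb R^D$ is shared, $c^{(q)}\in\mathbb R^{D_q}$ is private, and $g^{(q)}$ acts channel by channel. Put $c=(c^{(1)},c^{(2)})$, $z=(s,c)$ and $d=D+D_1+D_2$. We take $z\in[-1,1]^d$, so $\rho$ is the constant $C_p$ of [1].

Number all $M=M_1+M_2$ channels consecutively, and let $\mathcal M_q$ index those of view $q$. Then
$$x_m=g_m(t_m),\qquad t_m(z)=a_m^\top s+\rho\,v_m^\top c,$$
where $v_m$ vanishes on the private coordinates of the other view.

Let $P_N$ denote the average over $N$ i.i.d. samples. With $\hat s^{(q)}=B^{(q)}f^{(q)}(x^{(q)})\in\mathbb R^D$, the criterion of [1], [2] is
$$\min_{B^{(q)},f^{(q)}}P_N\|\hat s^{(1)}-\hat s^{(2)}\|_2^2\quad\text{s.t.}\quad P_N\,\hat s^{(q)}(\hat s^{(q)})^\top=I,\quad P_Nf^{(q)}=0,\quad f_m\text{ invertible}. \tag{2}$$

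### B. Existing Guarantees and the Gap

Theorem 2 of [1] assumes bounded fourth derivatives. It bounds the leakage of the private components by $O((\mathfrak R_N+N^{-1/2})^{1/4}+\sqrt\nu)$, where $\mathfrak R_N$ is a Rademacher complexity and $\nu$ bounds the cost. It applies to points at distance $\gtrsim N^{-1/16}$ from the ends of $[-\rho,\rho]$. For a fixed derivative bound, such points exist only if $N\gtrsim\rho^{-16}$.

A similar analysis for one view appears in [4]. Han, Matthes and Shen [5] treat general nonlinear mixing under specific latent priors and spectral separation conditions. The survey [6] lists minimax rates for common subspace estimation as open. To our knowledge, no minimax lower bound was known for (1), and the dependence on $\rho$ had not been determined.

The following identity shows where the difficulty lies. Let $D=1$ and $a_m=1$, and choose weights with $\sum_{m\in\mathcal M_q}\pi_mt_m=s$. For $\psi(t)=t+\theta t^2/2$,
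$$\sum_{m\in\mathcal M_q}\pi_m\psi(t_m)=\psi(s)+\frac{\theta\rho^2}{2}\sum_{m\in\mathcal M_q}\pi_m(v_m^\top c)^2. \tag{3}$$
A distortion of size $\theta$ thus leaves a mismatch of only $O(\theta\rho^2)$ between the views. This alone is not a lower bound. The data are noiseless, and an estimator might detect the mismatch by averaging or by comparing nearby samples. The main task is to rule this out.

## III. Main Results

Write $\mathcal Q_R=[-R,R]^d$, $\|\phi\|_R=\int_{\mathcal Q_R}|\phi|\,dz$, and $e_N=(\log N/N)^r$ for an integer $r\ge1$. Constants may depend on $A^{(q)}$ and on the fixed parameters below. They never depend on $N$, $\rho$, the latent law or the distortions.

**Assumption 1** Each $A^{(q)}$ has full column rank, every $a_m$ is nonzero, and the matrices $v_mv_m^\top$, $m\in[M]$, are linearly independent.

This holds for almost every $A^{(q)}$ under the condition $D+D_q\le M_q\le D_q(D_q+1)/2$ of [1]. It forces $D_q\ge2$.

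**Assumption 2** Fix $C_0\ge2$ and a margin $\kappa>0$. The law $P$ of $z$ has a density $p$ relative to the uniform law on $\mathcal Q_1$, with $0<p\le C_0$ on $\mathcal Q_1$ and $p\ge1/C_0$ on $\mathcal Q_{1-\kappa}$.

This is a quantitative form of the positivity assumed in [1]. As there, the latent components may be dependent.

**Assumption 3** Every function $u=B_{i,m}\,f_m\circ g_m$ belongs to $\mathcal H_r(V)$. This is the set of continuous functions on $[-T,T]$, where $T=\max_m\|(a_m,v_m)\|_1$, that satisfy
$$\sup|u|+\mathrm{TV}(u)+\mathrm{TV}(u^{(r-1)})\le V.$$
Here TV denotes total variation, and derivatives are distributional.

For $r=1$, this holds whenever $f_m$ and $g_m$ are continuous and invertible and $B_{i,m}f_m$ is bounded by $V/5$. The network width plays no role. Bounded derivatives of $f_m$ and $g_m$ up to order four give $r=4$.

For an encoder $\hat s$ of one view, define
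$$\mathrm{err}(\hat s)=\inf_{\Theta,\vartheta}\big\|\,s-\Theta\hat s-\vartheta\,\big\|_{1-4\kappa}.$$
This measures both leakage and residual nonlinearity.

**Theorem 1** *Let $V\ge1$ and $\kappa\le(64C_0dDM^2V^2)^{-1}$. Under Assumptions 1 and 2, for all large $N$ and each $0<\rho\le1$, the following holds with probability at least $1-1/N$. Every feasible point of (2) that satisfies Assumption 3 and has cost at most $\nu$ obeys*
$$\mathrm{err}(\hat s^{(q)})\le C\rho^{-2}\left(\sqrt\nu+e_N\right),\qquad q=1,2.$$

For the converse, let $\mathcal G_r$ consist of the smooth increasing bijections $g$ of $\mathbb R$ with $|(g^{-1}-\mathrm{id})^{(i)}|\le1/2$ for $0\le i\le r$. An *estimator* maps the $N$ paired samples to a measurable encoder of view 1. It may use $A^{(q)}$ and $\rho$.

The minimax error $R_N(\rho)$ is the infimum of all $\eta$ for which some estimator achieves $\mathrm{err}\le\eta$ with probability at least $2/3$, for all $g_m\in\mathcal G_r$ and all laws in Assumption 2.

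**Theorem 2** *Let $D=1$, $M_q=D_q+1$ and $\kappa\le1/(4d)$. Suppose that Assumption 1 holds and that the first row of each $(A^{(q)})^{-1}$ has no zero entry. Then there is a constant $C$ with the following property. For any $\epsilon>0$ and $0<b_1<b_2<1-1/(D_1+D_2)$, all large $N$, and all $N^{-b_2}\le\rho\le N^{-b_1}$,*
$$R_N(\rho)\ge C^{-1}\min\{1,\ \rho^{-2}N^{-r-\epsilon}\}.$$

The conditions on $A^{(q)}$ hold almost everywhere when $D_q\ge2$. In particular, $1-1/(D_1+D_2)\ge3/4$.

**Corollary 1** *In the setting of Theorem 2, fix a sufficiently small $\kappa$ and let $\rho=N^{-b}$. For $0<b<1-1/(D_1+D_2)$,*
$$R_N(\rho)=\min\{1,\ \rho^{-2}N^{-r}\}\,N^{o(1)},$$
*and DeepCCA attains this rate. For $r=1$, $R_N(\rho)\to0$ if $0<b<1/2$, whereas $R_N(\rho)$ stays bounded away from zero for every $b>1/2$.*

Taking $r=4$ shows that, under the smoothness used in [1], the rate can be improved to $\rho^{-2}N^{-4}$ and no further in this range. The last two results describe general $D$.

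**Proposition 1** *Let $g_m=\mathrm{id}$, let $z$ be uniform, and let $\kappa\le1/8$. Suppose that Assumption 1 holds, and that either $D=1$, or the $A^{(q)}$ are generic with $M_q\ge(D+1)D_q+D(D+3)/2$. For a large enough $V$, with probability tending to one, there is for every $\nu>0$ a feasible point of (2) that satisfies Assumption 3, has cost at most $\nu$, and has $\mathrm{err}\gtrsim\min\{1,\rho^{-2}\sqrt\nu\}$.*

**Proposition 2** *Let $D\ge2$ and let Assumption 1 hold. Suppose that any $D$ of $a_1,\dots,a_{D+1}$ are linearly independent, and fix a sufficiently small $\kappa$. Then, for large $N$ and all $0<\rho\le1$,*
$$R_N(\rho)\lesssim\min\{\rho+e_N,\ \rho^{-2}e_N\}\lesssim e_N^{1/3}.$$

## IV. Proof of Theorem 1

We use three standard facts [7], [8]. Below, $\varsigma_\ell$ are independent random signs.

- *Symmetrization and contraction.* If $\varphi(\cdot,z)$ is 1-Lipschitz and vanishes at zero, then $\mathbb E\sup_F|(P_N-P)\varphi(F(z),z)|\le4\,\mathbb E\sup_F|N^{-1}\sum_\ell\varsigma_\ell F(z_\ell)|$.
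- *Finite classes.* For finite $\mathcal A\subset\mathbb R^N$, $\mathbb E\max_{y\in\mathcal A}|\varsigma^\top y|\le\max_{y\in\mathcal A}\|y\|_2\sqrt{2\log(2|\mathcal A|)}$.
- *Talagrand's inequality.* For a separable class with $|F|\le H$ and $PF^2\le H'$, the variable $\Xi=\sup_F|(P_N-P)F|$ satisfies $\Xi\le2\mathbb E\Xi+C(\sqrt{H't/N}+Ht/N)$ with probability at least $1-e^{-t}$.

Annihilating ridge functions by finite differences is classical [9]. For sampling inequalities at random points, see [10]. What is needed here is uniformity in $\rho$. We write $\Delta_y\phi=\phi-\phi(\cdot+y)$.

### A. From the Samples to the Population

**Lemma 1** *For large $N$, with probability at least $1-N^{-2}$, every $\phi=\sum_mu_m\circ t_m$ with $u_m\in\mathcal H_r(V)$ satisfies*
$$\|\phi\|_{1-2\kappa}\lesssim P_N|\phi|+e_N .$$

*Proof:* Let $\Upsilon=K\log N/N$, where the constant $K\ge1$ is chosen below. For $j\ge0$, define $\varrho_j$, $l_j$ and $h_j$ by
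$$\varrho_j=1-\kappa-2^{-j}\kappa,\qquad l_j=\frac{2^{-j-1}\kappa}{rM\sqrt d},\qquad 2h_j(2l_j)^{d-1}=\Upsilon .$$
We use the levels $j\le j_*$, where $j_*$ is the last level with $h_j\le l_j$. Thus $2^{-dj_*}\lesssim\Upsilon$.

Fix a level. Let $\Pi_m$ be a centered box with half-side $h_j$ along $\nabla t_m$ and half-side $l_j$ in the orthogonal directions. Let $Y_m$ be independent and uniform on $\Pi_m$, and set
$$\mathcal R=\mathbb E\prod_m\Delta_{Y_m}^r,\qquad \mathcal K=I-\mathcal R .$$
On $\mathcal Q_{\varrho_j}$, both $\mathcal R\phi$ and $\mathcal K\phi$ depend only on the values of $\phi$ in $\mathcal Q_{\varrho_{j+1}}$.

Expand the product and condition on all but one of the $Y_m$ that appear in each term. This shows that $\mathcal K$ is a signed mixture, of total weight at most $2^{rM}$, of averages over translates of the boxes $i\Pi_m$, $1\le i\le r$.

Tile space by each of these boxes, and by slabs of width $h_j$ in each $t_m$. Note that $\|\nabla t_m\|\asymp1$ because $a_m\ne0$. Chernoff's bound gives an event of probability at least $1-N^{-3}$ on which, at all levels:

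- every translate of every box contains at most $CN\Upsilon$ samples;
- every slab of width $h_j$ contains at most $CNh_j$ samples.

Here $C$ does not depend on $K$.

*The remainder.* For $|\tau|\le Ch_j$, the quantity $|\Delta_\tau^ru_m(t)|$ is at most $Ch_j^{r-1}$ times the variation of $u_m^{(r-1)}$ on $[t-C'h_j,t+C'h_j]$. The other factors of $\mathcal R$ are sums of translations. Fubini's theorem and the slab bound give
$$(P+P_N)\big(|\mathcal R\phi|\,1_{\mathcal Q_{\varrho_j}}\big)\lesssim h_j^r. \tag{4}$$

*The main part.* Define
$$\Xi_j=\sup_{\|F\|_{L^1}\le1}\left|(P_N-P)\big(|\mathcal KF|\,1_{\mathcal Q_{\varrho_j}}\big)\right| .$$
By contraction and the mixture representation, $\mathbb E\Xi_j$ is at most a constant times
$$\mathbb E\sup_\Pi\frac1{N\Upsilon}\Big|\sum_\ell\varsigma_\ell1_\Pi(z_\ell)\Big|,$$
where $\Pi$ ranges over translates of the boxes. The translates of one box cut out at most $(2N+1)^d$ subsets of the sample. The finite-class bound gives $\mathbb E\Xi_j\lesssim K^{-1/2}+N^{-3}/\Upsilon$.

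Both $\sup|\mathcal KF|$ and $P(\mathcal KF)^2$ are $O(1/\Upsilon)$. By Talagrand's inequality, $\Xi_j\lesssim K^{-1/2}$ with probability at least $1-N^{-3}$.

Now combine this with (4), $\phi=\mathcal K\phi+\mathcal R\phi$, and $p\ge1/C_0$. For a large enough $K$,
$$\|\phi\|_{\varrho_j}\le2^{-rd}\|\phi\|_{\varrho_{j+1}}+C\left(P_N|\phi|+h_j^r\right).$$
Iterate over the $O(\log N)$ levels. Since $h_j\asymp2^{j(d-1)}\Upsilon$, we have $\sum_j2^{-rdj}h_j^r\lesssim\Upsilon^r$. The last term is at most $C2^{-rdj_*}\lesssim\Upsilon^r$, because $\phi$ is bounded. ∎

### B. Removing the Nonlinearities

**Lemma 2** *Let $\phi=\sum_mu_m\circ t_m$ with continuous $u_m$. There are affine functions $\bar u_m$ such that*
$$\|(u_m-\bar u_m)\circ t_m\|_{1-4\kappa}\lesssim\rho^{-2}\|\phi\|_{1-2\kappa}.$$
*If the sum runs over a set of at least two channels whose matrices $a_ma_m^\top$ are linearly independent, the factor $\rho^{-2}$ can be omitted.*

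*Proof:* By uniform approximation, we may assume that the $u_m$ are smooth. Fix $m$. Assumption 1 provides:

- vectors $y_k$, $k\ne m$, with $v_k^\top y_k=0$ and $v_m^\top y_k=1$;
- a symmetric matrix $S$ with $v_k^\top Sv_k=1\{k=m\}$ for all $k$.

The operator $\mathcal L=\sum_{i,j}S_{ij}\partial_{c_i}\partial_{c_j}$ then satisfies $\mathcal L\phi=\rho^2u_m''\circ t_m$.

Let $Y\in\mathbb R^{D_1+D_2}$ have a fixed smooth density. Its support is chosen so small that all shifts below have size at most $\kappa$. Put $\xi=v_m^\top Y$. Then
$$\prod_{k\ne m}\Delta_{(0,\xi y_k)}\phi=(\Delta_{\rho\xi}^{M-1}u_m)\circ t_m .$$
Hence $\tilde u=u_m-\mathbb E\Delta_{\rho\xi}^{M-1}u_m$ satisfies $\|(u_m-\tilde u)\circ t_m\|_{1-3\kappa}\lesssim\|\phi\|_{1-2\kappa}$. Moreover,
$$\tilde u''(t_m(z))=\rho^{-2}\sum_{i=1}^{M-1}(-1)^{i-1}\binom{M-1}{i}\,\mathbb E(\mathcal L\phi)\big(z+(0,iY)\big).$$
Two integrations by parts against the density of $Y$ give $\|\tilde u''\circ t_m\|_{1-3\kappa}\lesssim\rho^{-2}\|\phi\|_{1-2\kappa}$.

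Every level set of $t_m$ that meets $\mathcal Q_{1-4\kappa}$ contains a $(d-1)$-dimensional ball of radius $\kappa$ inside $\mathcal Q_{1-3\kappa}$. Therefore
$$\int_{t_m(\mathcal Q_{1-4\kappa})}|\tilde u''|\lesssim\rho^{-2}\|\phi\|_{1-2\kappa},$$
and Taylor's formula proves the first claim. For the second, repeat the argument with $(s,a_m,1)$ in place of $(c,v_m,\rho)$. ∎

### C. Final Bound

Put $\eta=\rho^{-2}(\sqrt\nu+e_N)$. We may assume that $\eta$ is small, since err is always bounded.

Apply both lemmas to each coordinate of $\hat s^{(1)}-\hat s^{(2)}$. Each $\hat s^{(q)}$ is then within $O(\eta)$ of an affine function of $(s,c^{(q)})$, in the norm $\|\cdot\|_{1-4\kappa}$. These two affine functions are within $O(\eta)$ of each other, so their private coefficients are $O(\eta)$. Thus, for some $\Theta$ and $\vartheta$,
$$\|\hat s^{(q)}-\Theta s-\vartheta\|_{1-4\kappa}\lesssim\eta. \tag{5}$$

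It remains to bound $\Theta^{-1}$. We have $\|\hat s^{(q)}\|_2\le H:=\sqrt DMV$. A function of bounded variation is a constant plus a signed mixture of half-line indicators. The three facts above therefore give uniform convergence of the first two moments of $\hat s^{(q)}$. With probability at least $1-N^{-2}$, the constraint in (2) implies $\mathrm{Var}_P(y^\top\hat s^{(q)})\ge1/2$ for all unit vectors $y$.

Let $z'$ be an independent copy of $z$. Using (5) and $P(z\notin\mathcal Q_{1-4\kappa})\le4dC_0\kappa$, we obtain
$$\tfrac12\le H\,\mathbb E\big|y^\top(\hat s^{(q)}(z)-\hat s^{(q)}(z'))\big|\le16dC_0H^2\kappa+C\eta+C\|\Theta^\top y\|_2 .$$
The first term on the right is at most $1/4$. Hence $\|\Theta^{-1}\|\lesssim1$, and (5) proves the theorem. ∎

## V. Proof of Theorem 2

We construct two priors on models. Under the second, the shared component is bent as in (3). Under both, the distortions contain small random oscillations, and the latent density depends slightly on those oscillations. Given the sample locations, the mean of the oscillations under the second prior cancels the mismatch in (3).

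Perturbing a design density together with a regression function is a known device for lower bounds [11]. Our prior implements extrapolated ridge regression, an idea from regularization theory [12].

### A. Coordinates

After rescaling each channel, we may assume that $a_m=1$. Then $s=\sum_{m\in\mathcal M_q}\pi_mt_m$ for both views, with $\pi_m\ne0$ and $\sum_{m\in\mathcal M_q}\pi_m=1$. Since $M=d+1$, equating the two expressions gives
$$t_M=\sum_{m\le d}\beta_mt_m,\qquad\beta_m\ne0,\qquad\sum_{m\le d}\beta_m=1 .$$
Write $(t_1,\dots,t_d)^\top=Wz$. Then $W$ is a fixed invertible matrix times $\mathrm{diag}(1,\rho,\dots,\rho)$, and its first column is $\mathbf 1$.

Let $\mu$ be the law of $\boldsymbol X=WU$, with $U$ uniform on $\mathcal Q_{1-\kappa/2}$. Its density is $O(\rho^{1-d})$, and its one-dimensional marginals have bounded densities. All coordinates $X_m$, and also $\bar X=\sum_m\beta_mX_m$, lie within $O(\rho)$ of $U_1$.

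Fix a small constant $\theta_0$, and set
$$\lambda=N^{-1-\epsilon},\qquad\theta=\min\{\theta_0,\ N^{-\epsilon}\lambda^r\rho^{-2}\},\qquad\delta=\theta\rho^2 .$$
We prove $R_N(\rho)\gtrsim\theta$, which is the theorem after renaming $\epsilon$. Constants that depend on $\epsilon$, $b_1$ or $b_2$ will enter only terms that tend to zero.

Let $\psi_0=\mathrm{id}$ and $\psi_1=\mathrm{id}+\theta\varpi$, where $\varpi$ is smooth, compactly supported, and equal to $x^2/2$ on $[-3,3]$. Define the uniformly bounded function
$$Q(\boldsymbol X)=\frac{\psi_1(\bar X)-\sum_m\beta_m\psi_1(X_m)}{\delta\,\psi_1'(\bar X)}=-\frac{\sum_m\beta_m(X_m-\bar X)^2}{2\rho^2\psi_1'(\bar X)} .$$

Choose a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_n\chi(\cdot-n)=1$. Call the pairs $(m,n)$ with $m\le d$ and $|n|\le3/\lambda$ *nodes*. A vector $\omega$ indexed by nodes defines the functions
$$\omega_m(x)=\sum_n\omega_{m,n}\,\chi(x/\lambda-n).$$

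For a point $\boldsymbol X$, let $n_m=\lfloor X_m/\lambda\rfloor$. Denote by $L_{\boldsymbol X}\omega=q_{\boldsymbol X}$ the system
$$\sum_{m\le d}\omega_{m,n_m}=Q(\boldsymbol X),\qquad\omega_{m,n_m+1}-\omega_{m,n_m}=0\quad(m\le d). \tag{6}$$
Its coefficients are integers, and every solution satisfies $\sum_m\omega_m(X_m)=Q(\boldsymbol X)$.

### B. Good Designs

Consider a *design* $\boldsymbol X_1,\dots,\boldsymbol X_N$. Two of its points *touch in channel $m$* if their indices $n_m$ differ by at most one. A *run* is a connected component of this relation for one channel. A *cluster* is a connected component of the union of the $d$ relations.

Let $k=\lceil2/\epsilon\rceil$. Call the design *good* if every cluster has at most $k$ points and the incidence matrix of points against runs has full row rank.

**Lemma 3** *An i.i.d. design from any law bounded by $2\mu$ is good with probability $1-o(1)$, uniformly in that law.*

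*Proof:* A cluster with more than $k$ points contains a tree on $k+1$ points. The expected number of such trees is $O(N^{k+1}\lambda^k)=o(1)$.

Suppose that all clusters are small but the rows are dependent. Then a dependency is supported on some $j\in[2,k]$ points of one cluster. Each of these points shares each of its $d$ runs with another of them.

Since $\lambda\le\rho$, all their coordinates lie in one of $O(1/\rho)$ intervals of length $O(\rho)$. In each channel, the graph joining points at distance at most $k\lambda$ has no isolated vertex. It therefore contains a forest with at least $j/2$ edges. So, for a given interval, the possible values of the $j$ coordinates in that channel have volume $O(\rho^j(\lambda/\rho)^{j/2})$.

The expected number of such sets is at most a constant times
$$\frac{N^j}{\rho}\,\rho^{(1-d)j}\left(\rho^j(\lambda/\rho)^{j/2}\right)^d\le\frac{(N\rho)^{(1-d/2)j}}{\rho}\le N^{2-d}\rho^{1-d}.$$
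This tends to zero because $b_2<1-1/(d-1)$. ∎

Stack the systems (6) for all design points as $\mathsf L\omega=\mathsf q$, and put $\mathsf G=\mathsf L^\top\mathsf L$. Let $\mathsf H$ map $\omega$ to $(\sum_m\omega_m(X_{\ell,m}))_{\ell\le N}$.

Different clusters use disjoint nodes. On a good design, these matrices therefore split into blocks of bounded size, and there are only finitely many incidence patterns. This has three consequences.

1. Any $y\in\mathbb R^N$ equals $\mathsf H\omega$ for some $\omega$ that is constant on the nodes of each run and has $\|\omega\|_2\lesssim\|y\|_2$. Hence $\mathsf H\mathsf H^\top\asymp I$.
2. The system $\mathsf L\omega=\mathsf q$ is consistent. Its minimum-norm solution $\omega^*$ has bounded entries and lies in the range of $\mathsf G$.
3. The blocks of $\mathsf G$ are integer matrices of bounded size with bounded entries. Their nonzero eigenvalues belong to a fixed finite set $\{\zeta_1,\dots,\zeta_J\}\subset(0,\infty)$ that depends only on $d$ and $k$.

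### C. The Prior

For $i\in[J]$, put $\gamma_i=i\log^3N$ and
$$\alpha_i=\frac{\prod_j(1+\gamma_i/\zeta_j)}{\prod_{j\ne i}(1-i/j)} .$$
Comparing residues and the values at $\zeta=0$ gives
$$\sum_i\alpha_i\frac{\zeta}{\zeta+\gamma_i}=1-\prod_j\frac{1-\zeta/\zeta_j}{1+\zeta/\gamma_j}. \tag{7}$$
In particular, the left side equals one at every $\zeta_j$.

Set $\sigma=\delta\|\alpha\|_2$. For large $N$, we have $\delta\le\sigma\le\delta(\log N)^C$. It follows that
$$\sigma\log N=o(\min\{\lambda^r,\theta,\rho\}),\qquad N\sigma\log^3N\to0. \tag{8}$$

Let $\Gamma$ be the standard Gaussian law of $2J$ node vectors $\boldsymbol\omega=(\omega^i,\tilde\omega^i)_{i\le J}$. Define
$$w(\boldsymbol X;\boldsymbol\omega)=\exp\left(-\sum_i\frac{\|L_{\boldsymbol X}\omega^i-q_{\boldsymbol X}\|_2^2+\|L_{\boldsymbol X}\tilde\omega^i-q_{\boldsymbol X}\|_2^2}{2\gamma_i}\right).$$
Give $\boldsymbol\omega$ and the design the joint law
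$$\mathbb P\ \propto\ \Gamma(d\boldsymbol\omega)\prod_{\ell=1}^Nw(\boldsymbol X_\ell;\boldsymbol\omega)\,\mu(d\boldsymbol X_\ell).$$
Given $\boldsymbol\omega$, the design is i.i.d. with law $w\mu/Z$, where $Z=\int w\,d\mu$. Finally, put
$$\eta^0=\tfrac12\sum_i\alpha_i(\omega^i-\tilde\omega^i),\qquad\eta^1=\tfrac12\sum_i\alpha_i(\omega^i+\tilde\omega^i).$$

**Lemma 4** *With $\mathbb P$-probability $1-o(1)$, the design is good and the event $\mathcal E=\{\|\boldsymbol\omega\|_\infty\le\log N\}$ holds. Given a good design, $\eta^0$ and $\eta^1$ are Gaussian with means $0$ and $\omega^*$, respectively. They have the same covariance $\mathsf S\asymp\|\alpha\|_2^2I$.*

*Proof:* Since $1-e^{-x}\le x$, we have $\mathbb E_\Gamma Z=1-o(1)$. The marginal law of $\boldsymbol\omega$ is proportional to $Z^N\Gamma$. By Jensen's inequality,
$$\mathbb P(Z<1/2)\le(2\,\mathbb E_\Gamma Z)^{-N}\to0 .$$
Since $w\le1$, Lemma 3 shows that the design is good with probability $1-o(1)$.

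Given a good design, the $2J$ vectors are independent Gaussians. Both $\omega^i$ and $\tilde\omega^i$ have mean and covariance
$$\mathsf G(\mathsf G+\gamma_iI)^{-1}\omega^*\qquad\text{and}\qquad\gamma_i(\mathsf G+\gamma_iI)^{-1}.$$
The means have bounded entries, and the covariances lie between $I/2$ and $I$. A union bound over the $O(1/\lambda)$ coordinates gives $\mathbb P(\mathcal E)\to1$.

By (7) and the third consequence above, $\sum_i\alpha_i\mathsf G(\mathsf G+\gamma_iI)^{-1}$ is the identity on the range of $\mathsf G$. This gives the mean of $\eta^1$. The other claims follow from the independence and equal conditional laws of $\omega^i$ and $\tilde\omega^i$. ∎

### D. Two Families of Admissible Models

For $\boldsymbol\omega\in\mathcal E$ and $j\in\{0,1\}$, define model $j$ by $g_m=f_m^{-1}$, where
$$f_m=\psi_j+\frac{\delta}{\beta_m}\,\psi_j'\,\eta_m^j\quad(m\le d),\qquad f_M=\psi_j .$$
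The second term in $f_m$ is $O(\sigma\log N)$. Its derivatives up to order $r$ are $o(1)$ by (8). For small $\theta_0$, the $g_m$ thus belong to $\mathcal G_r$, also after the rescaling is undone.

To specify the latent law, draw $\boldsymbol X=WU$ from $w\mu/Z$ and put
$$z=F(U):=W^{-1}\big(f_1(X_1),\dots,f_d(X_d)\big)^\top .$$
The observations in the first $d$ channels are then exactly $X_1,\dots,X_d$.

We check Assumption 2. The map $F$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $\prod_mf_m'(X_m)=1+O(\theta_0)+o(1)$. For $U\in\mathcal Q_1$,
$$f_m(X_m)-X_m=j\theta U_1^2/2+O(\theta\rho+\sigma\log N).$$
Since $W^{-1}\mathbf 1$ is the first coordinate vector and $\|W^{-1}\|\lesssim1/\rho$, we get $\|F(U)-U\|_\infty\le\kappa/4$ for small $\theta_0$ and large $N$.

Thus $F(\mathcal Q_{1-\kappa/2})$ lies in $\mathcal Q_1$. It contains $\mathcal Q_{1-\kappa}$, by Brouwer's theorem applied to $U\mapsto z+U-F(U)$.

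On $\mathcal E$, we have $w=1-O(1/\log N)$. Also, $(1-\kappa/2)^{-d}\le8/7$. So the relative density of $z$ lies in $[3/4,3/2]$ on $F(\mathcal Q_{1-\kappa/2})$.

To make the density positive everywhere, mix in the uniform law with weight $N^{-2}$. This changes the law of the sample by at most $1/N$ in total variation, and we ignore it from now on.

Prior $j$ draws $\boldsymbol\omega$ from $\mathbb P(\cdot\mid\mathcal E)$ and uses model $j$.

### E. The Two Priors Are Indistinguishable

The data are equivalent to the design together with the values $Y_\ell=x_{\ell,M}-\bar X_\ell$. These are determined by $\psi_j(x_M)=\sum_m\beta_mf_m(X_m)$.

Define the increasing bijections
$$\Phi_\ell(y)=\frac{\psi_1(\bar X_\ell+y)-\psi_1(\bar X_\ell)}{\psi_1'(\bar X_\ell)},$$
and let $\Phi$ apply them coordinatewise. Let $\mathsf H'$ be $\mathsf H$ with each term $\omega_m(X_{\ell,m})$ multiplied by $\psi_1'(X_{\ell,m})/\psi_1'(\bar X_\ell)$. On a good design, the two models give
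$$\text{model 0:}\quad Y=G^0:=\delta\mathsf H\eta^0,\qquad\qquad\text{model 1:}\quad\Phi(Y)=G^1:=\delta(\mathsf H'\eta^1-\mathsf H\omega^*).$$
These formulas make sense for every $\boldsymbol\omega$. By Lemma 4, we may drop the conditioning on $\mathcal E$ at a cost of $o(1)$ in total variation. The design then has the same law under both priors, so it suffices to compare the laws of $Y$ given a good design.

The weights in $\mathsf H'$ are $1+O(\theta\rho)$, so $\|\mathsf H'-\mathsf H\|\lesssim\theta\rho$. By Lemma 4:

- $G^0$ is a centered Gaussian with covariance $\Sigma_0\asymp\sigma^2I$;
- $G^1$ is a Gaussian whose mean has entries $O(\delta\theta\rho)$, and whose covariance satisfies $\|\Sigma_1-\Sigma_0\|\lesssim\theta\rho\sigma^2$.

Their Kullback–Leibler divergence is therefore $O(N\theta^2\rho^2)=O(N\delta)=o(1)$. By Pinsker's inequality, $\Phi^{-1}(G^1)$ and $\Phi^{-1}(G^0)$ are at total variation distance $o(1)$.

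Next, let $\mathfrak n$ be the density of $G^0$. The density of $\Phi^{-1}(G^0)$ is $\mathfrak n(\Phi(y))\prod_\ell\Phi_\ell'(y_\ell)$. The box $\|y\|_\infty\le\sigma\log N$ contains $G^0$ with probability $1-o(1)$. On that box, $\Phi_\ell(y_\ell)=y_\ell+O(y_\ell^2)$ and $\Phi_\ell'(y_\ell)=1+O(|y_\ell|)$. Hence
$$\left|\log\frac{\mathfrak n(\Phi(y))\prod_\ell\Phi_\ell'(y_\ell)}{\mathfrak n(y)}\right|\lesssim N\sigma\log N+\sigma^{-2}\|y\|_2\|\Phi(y)-y\|_2\lesssim N\sigma\log^3N\to0 .$$
So $\Phi^{-1}(G^0)$ and $G^0$ are also at distance $o(1)$. The data laws under the two priors thus have total variation distance $o(1)$.

### F. Final Bound

View 1 consists of design coordinates. Any encoder $\hat s$ is therefore the same function of $U$ in all the models. In model $j$,
$$s=S_j(U)+O(\sigma\log N),\qquad S_j=\sum_{m\in\mathcal M_1}\pi_m\psi_j(X_m).$$
Here $S_0=U_1$, and $S_1$ is a quadratic polynomial whose $U_1^2$ coefficient is $\theta/2$.

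Let $|\cdot|_*$ be the $L^1(\mathcal Q_{1/4})$ norm modulo constants, and put $\mathsf d_j=\inf_\Theta|S_j-\Theta\hat s|_*$. Changing variables by $F$ and using (8), the error in model $j$ is at least $C^{-1}\mathsf d_j-o(\theta)$.

Suppose that $|S_j-\Theta_j\hat s|_*\le\tau$ for both $j$, with $\tau$ small. Since $|S_0|_*\asymp|S_1|_*\asymp1$, the ratio $\Theta_1/\Theta_0$ is bounded. Hence $|S_1-(\Theta_1/\Theta_0)S_0|_*\lesssim\tau$. All norms on quadratics modulo constants are equivalent, so $\tau\gtrsim\theta$.

Thus $\max\{\mathsf d_0,\mathsf d_1\}\gtrsim\theta$ for every encoder. By Sec. V-E, every estimator has $\mathrm{err}\gtrsim\theta$ with probability at least $1/2-o(1)$ under one of the two priors. The same then holds under some admissible model. ∎

## VI. Proofs of the Remaining Results

### A. Proof of Corollary 1

Solve (2) over the sample-centered inverses of members of $\mathcal G_r$, with $|B_{i,m}|\le C_b$ for a large constant $C_b$.

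With probability $1-o(1)$, the sample covariance $\hat\Sigma$ of $s$ is bounded below. The centered true inverses, together with $B^{(q)}=\hat\Sigma^{-1/2}[I,0](A^{(q)})^\dagger$, are then feasible and have zero cost.

By the chain rule, all candidates satisfy Assumption 3 with a $V$ that does not depend on $\rho$ or on small $\kappa$. Theorem 1 gives
$$R_N(\rho)\lesssim\rho^{-2}e_N, \tag{9}$$
and this argument is valid for every $D$.

Combining (9) with Theorem 2 proves all claims for $b<1-1/(D_1+D_2)$. For $r=1$ and $b\ge3/4$, put $N'=\lceil\rho^{-3/2}\rceil\ge N$. Then $R_N(\rho)\ge R_{N'}(\rho)\gtrsim1$ by Theorem 2. ∎

### B. Proof of Proposition 1

For $D=1$, take $f_m(t)=t+\theta t^2/(2a_m)$ and weights with $\sum_{m\in\mathcal M_q}B_{1,m}(a_m,v_m)=(1,0)$.

Otherwise, take $f_m(t)=t+\theta t^2/2$, and let $\mathsf e_i$ be the $i$th coordinate vector of $\mathbb R^D$. In each view, solve
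$$\sum_{m\in\mathcal M_q}B_{i,m}\,(a_m,\ v_m,\ a_ma_m^\top,\ a_mv_m^\top)=(\mathsf e_i,\ 0,\ \mathsf e_i\mathsf e_i^\top,\ 0).$$
This is generically solvable. The equations correspond to distinct monomials in the entries of $(a_m,v_m)$, and there are $(D+1)D_q+D(D+3)/2$ of them.

In both cases, output $i$ of each view is $s_i+\theta s_i^2/2$ plus a quadratic form in $c$ of size $O(\theta\rho^2)$. For small $\theta$, the $f_m$ are invertible on $[-T,T]$. With probability tending to one, the sample covariances of the two outputs are well conditioned and differ by $O(\theta\rho^2)$. Centering and symmetric whitening therefore give a feasible point with cost $O(\theta^2\rho^4)$.

For any $\Theta$, the residual of $s$ against the unwhitened output is a quadratic polynomial. Its coefficients on $(s_i)_i$ form the matrix $I-\Theta$, and those on $(s_i^2)_i$ form $-\theta\Theta/2$. Thus $\mathrm{err}\gtrsim\theta$. Choose $\theta$ to be a small multiple of $\min\{1,\rho^{-2}\sqrt\nu\}$. ∎

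### C. Proof of Proposition 2

We apply a version of the null-space criterion of [4] to the first $D+1$ channels. Choose $f_m$ with $f_m^{-1}\in\mathcal G_r$, and a unit vector $y$, so that the sample-centered sum $\phi=\sum_{m\le D+1}y_mf_m(x_m)$ has $P_N|\phi|$ within $\rho$ of its infimum.

The true inverses and a null relation among $a_1,\dots,a_{D+1}$ achieve $O(\rho)$. By Lemma 1, $\|\phi\|_{1-2\kappa}\lesssim\eta:=\rho+e_N$. We may assume that $\eta$ is small.

Since $D\ge2$, the matrices $a_ma_m^\top$, $m\le D+1$, are linearly independent. Indeed, in the basis $a_1,\dots,a_D$, only the last has off-diagonal entries. By the second part of Lemma 2, each $y_mf_m(x_m)$ is within $O(\eta)$ of $\alpha_mt_m$ plus a constant, for some $\alpha_m$. Summing gives $\|\sum_m\alpha_ma_m\|_2\lesssim\eta$.

The slopes of $f_m\circ g_m$ lie in $[1/3,3]$, so $\|\alpha\|_2\gtrsim1$. The null relation among the $a_m$ is unique up to scale and has no zero coefficient. Hence $|\alpha_m|\gtrsim1$ for every $m$.

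Consequently, an affine function of $f_m(x_m)$ approximates $a_m^\top s$ within $O(\eta)$. The encoder $\hat s=(f_1(x_1),\dots,f_D(x_D))$ therefore has error $O(\rho+e_N)$. Together with (9), this proves the claim. ∎

## VII. Conclusions

For one shared component and generic square mixing, some interference is necessary for learning the post-nonlinear multimodal model. In the range of Theorem 2, weak interference costs a factor $\rho^{-2}$ in accuracy, and DeepCCA is optimal up to $N^{o(1)}$. With first-order smoothness, the required sample size is essentially the signal-to-interference power ratio.

Several cases remain open. We have not determined the $N^{o(1)}$ factor, the minimax rate for tall mixing matrices or $D\ge2$, or the rate for $r\ge2$ when $b\ge1-1/(D_1+D_2)$. The hard latent densities are dependent and oscillate rapidly, as the model of [1] permits. Independence or smoothness of the latent law may allow better rates.
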